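\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\gate}{gate}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Unavoidable Conservatism of Iteration Bounds for\\ ADMM-based Suboptimal Linear Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Real-time model predictive control (MPC) often runs a fixed number of warm-started iterations of the alternating direction method of multipliers (ADMM) per time step. The iteration counts that provably stabilize the loop can be much larger than those that work. This paper shows that, in the worst case, no algorithm can close this gap. We study the scheme of Srikanthan, Karapetyan, Kumar and Matni with its rate-optimal step size, any fixed horizon, and any fixed rational relaxation parameter $\alpha\in(0,2)$. For every large perfect square $\kappa$, we construct input-constrained problems of unbounded dimension whose Hessian has condition number $\kappa$. Either every iteration count is globally stabilizing, or no count up to $(1-o(1))\sqrt\kappa\ln\kappa/(4\alpha)$ preserves the standard region of attraction of optimal MPC, and it is undecidable which. In both cases optimal MPC is globally asymptotically stable. We also show that $(1+o(1))\sqrt\kappa\ln\kappa/(4\alpha)$ iterations preserve this region, from an exact initialization, whenever the state weight dominates a fixed fraction of the Riccati matrix. Our problems have this property, so the leading constant is sharp.
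\end{abstract}

\section{Introduction}

A model predictive controller with a hard deadline can afford only a limited number $\ell$ of solver iterations per time step. We call $\ell$ the \emph{budget}. The plant and the warm-started solver then form one dynamical system, and the designer needs a budget for which this system is stable. Srikanthan, Karapetyan, Kumar and Matni \cite{skkm} give an explicit sufficient budget for the constrained linear quadratic regulator (LQR) solved by over-relaxed ADMM. It is of the order of $\sqrt\kappa$ times a logarithm of system constants, where $\kappa$ is the condition number of the Hessian. In their example the bound asks for $85$ iterations, while $23$ work in simulation, and they list tighter bounds as a direction for further work. In this work, we determine how tight such a bound can be if it may use all the problem data and any finite amount of offline computation.

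Sufficient conditions for the stability of system-optimizer dynamics are developed in \cite{liao20,zanelli}, and for gradient-based linear MPC in \cite{liao21,leung}. For ADMM, the linear regime near the origin is analyzed in \cite{darup}, and further stability guarantees appear in \cite{stomberg,leeuwen}. The worst-case convergence rate of ADMM on a static problem is known \cite{nishihara,giselsson}. However, neither a slowly converging instance nor an unstable one rules out a better analysis that recognizes the easy instances.

On the negative side, Lipschitz constants of parametric quadratic programs, one of which enters the bound of \cite{skkm}, are hard to compute \cite{li}. Global stability is undecidable for saturated linear systems \cite{bbkt}, and hence for neural network controllers \cite{korda}. The closest result to ours is that of L\"ofberg \cite{lofberg}, who derives from \cite{bbkt} that global stability of \emph{exactly solved} linear MPC is undecidable. This leaves open the setting of \cite{skkm}, where the terminal cost solves the Riccati equation and the optimal controller is already known to be stable on the region of interest. We also reduce from \cite{bbkt}, but our optimal controllers are always globally stable. The undecidability comes from early termination alone, and it holds with a gap of asymptotically optimal size.

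Fix the horizon and a rational relaxation parameter $\alpha\in(0,2)$, and use the step size that optimizes the rate in \cite{skkm}. Call a budget \emph{stabilizing} if the origin is asymptotically stable and attracts the standard region $\Gamma_N$ of optimal MPC when the first problem is solved exactly. Our contributions are the following, where $\kappa$ is any sufficiently large perfect square in items 1 and 3.
\begin{enumerate}
\item For problems with box input constraints, condition number $\kappa$ and unrestricted dimension, no algorithm distinguishes the case in which every $\ell\ge1$ is globally stabilizing from the case in which no budget up to
\begin{equation}\label{eq:low}
\underline\ell:=\frac{\sqrt\kappa}{\alpha}\Big(\frac14\ln\kappa-\ln\ln\kappa\Big)
\end{equation}
is stabilizing (Theorem~\ref{thm:main}). Every valid computable bound therefore exceeds $\underline\ell$ on some problem for which one iteration suffices.
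\item If the state weight dominates a fixed fraction of the Riccati matrix, as it does in these problems, then $\sqrt\kappa\ln\kappa/(4\alpha)+O(\sqrt\kappa)$ iterations are stabilizing (Theorem~\ref{thm:upper}). This bound allows state constraints and needs no Lipschitz constant of the solution map.
\item At fixed $\kappa$, and with globally stable optimal MPC, any finite set can be exactly the set of budgets that fail to stabilize globally (Corollary~\ref{cor:pattern}).
\end{enumerate}
To obtain the negative results, we use a feature of the splitting in \cite{skkm}: the initial state is one of the split variables. Pairing it with an auxiliary input cancels the nonlinear feedback inside the ADMM iteration, so that the closed loop can be written down for every $\ell$. We then build a plant that simulates a saturated linear system only when a prescribed budget is used.

\textbf{Notation:} We write $\|x\|$ for the Euclidean norm, $\|x\|_M^2=x^\top Mx$, and $\lambda^\pm(M)$ for the extreme eigenvalues of a symmetric matrix or quadratic form. The vector of ones is $\one$, and $y^{(1)}$ is the first entry of $y$. The map $\sigma$ clips each entry to $[-1,1]$. The delay operator is $(Ds)_t=s_{t-1}$, and $\|F\|_1$ is the sum of the absolute values of the impulse response of a scalar filter $F(D)$. Asymptotic notation refers to $\kappa\to\infty$, with constants that depend only on $\alpha$ and the horizon unless stated otherwise.

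\section{Problem Formulation}

Consider the plant $x_{t+1}=Ax_t+Bu_t$ with constraints $x_t\in\mathcal X\subseteq\R^n$ and $u_t\in\mathcal U\subseteq\R^m$, weights $Q,R$, and horizon $N\ge1$.

\begin{assumption}\label{as:problem}
The pair $(A,B)$ is stabilizable, $Q\succ0$, $R\succ0$, and $\mathcal X,\mathcal U$ are closed convex polyhedra with the origin in their interior.
\end{assumption}

Let $P\succ0$ solve the discrete-time algebraic Riccati equation, and let $u=-Kx$ be the LQR law. For $\bu=(\xi_0,\nu_0,\dots,\nu_{N-1})$, set $\xi_{i+1}=A\xi_i+B\nu_i$ and
\[
J(\bu)=\|\xi_N\|_P^2+\sum_{i=0}^{N-1}\big(\|\xi_i\|_Q^2+\|\nu_i\|_R^2\big)=:\|\bu\|_M^2 .
\]
Let $\mathcal F(x)$ be the set of $\bu$ with $\xi_0=x$, all $\xi_i\in\mathcal X$ and all $\nu_i\in\mathcal U$. Optimal MPC applies the first input of the minimizer $\br^\star(x)$ of $J$ over $\mathcal F(x)$. We write $\psi(x)=\|\br^\star(x)\|_M$.

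Let $c\in(0,\infty]$ be the largest level such that $x\in\mathcal X$ and $-Kx\in\mathcal U$ on $\Gamma=\{x:\|x\|_P^2\le c\}$. The region of attraction used in \cite{skkm}, following \cite{limon,leung}, is
\[
\Gamma_N=\{x:\mathcal F(x)\ne\emptyset,\ \psi(x)^2\le Nd+c\}\supseteq\Gamma,\qquad d=c\,\lambda^-(Q)/\lambda^+(P)\le c .
\]

\subsection{Suboptimal ADMM-MPC and Stabilizing Budgets}

Let $\Pi_x$ be the projection onto $\mathcal F(x)$. One iteration $\mathcal T(\cdot\,;x)$ of the scheme of \cite{skkm} updates $\bphi=(\br,\bv)$ by
\begin{align*}
\bu^{j+1}&=\argmin_{\bu}\ J(\bu)+\tfrac\rho2\|\bu-\br^j+\bv^j\|^2,\\
\br^{j+1}&=\Pi_x\big(\alpha\bu^{j+1}+(1-\alpha)\br^j+\bv^j\big),\\
\bv^{j+1}&=\bv^j+\alpha\bu^{j+1}+(1-\alpha)\br^j-\br^{j+1}.
\end{align*}
Its fixed point is $\bphi^\star(x)=(\br^\star(x),-2M\br^\star(x)/\rho)$. With $u_t$ the first input in $\br_t$, the system-optimizer dynamics are\footnote{The displayed closed loop in \cite{skkm} has $x_t$ in the second equation. We use the timing of its Proposition~1 and Theorem~3, on which its analysis rests.}
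\begin{equation}\label{eq:loop}
x_{t+1}=Ax_t+Bu_t,\qquad \bphi_{t+1}=\mathcal T^\ell(\bphi_t;x_{t+1}).
\end{equation}
We let $\ell=\infty$ stand for optimal MPC, whose state is $x$ alone.

\begin{assumption}\label{as:step}
The parameters satisfy $\alpha\in(0,2)$ and $\rho=2\sqrt{\lambda^-(M)\lambda^+(M)}$.
\end{assumption}

This is the choice $\epsilon=0$ in \cite[Prop.~1]{skkm}, which gives the best rate there. Put
\[
\kappa=\lambda^+(M)/\lambda^-(M),\qquad\Lambda=\sqrt\kappa,\qquad\theta=\alpha/2,\qquad\beta=1-\theta .
\]
A common scaling of $Q,R,\rho$ leaves the iterates unchanged, so we normalize to $\rho=2$ and $\lambda^\pm(M)=\Lambda^{\pm1}$. In the variables $\bz=\br+\bv$ and $\bw=\br-\bv$, we have $\bu^{j+1}=(I+M)^{-1}\bw^j$ and $\bz^{j+1}=\bz^j+\alpha(\bu^{j+1}-\br^j)$. This gives the usual Douglas--Rachford form
\begin{equation}\label{eq:dr}
\bz^{j+1}=\beta\bz^j+\theta C\bw^j,\qquad \br^{j+1}=\Pi_x(\bz^{j+1}),\qquad \bw^{j+1}=2\br^{j+1}-\bz^{j+1},
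\end{equation}
where $C=(I-M)(I+M)^{-1}$ has norm $(\Lambda-1)/(\Lambda+1)$. We set $\tau=(\beta+\theta\|C\|^2)^{1/2}$, so that
\begin{equation}\label{eq:tau}
\beta+\theta\|C\|\le\tau=\Big(1-\frac{2\alpha\Lambda}{(\Lambda+1)^2}\Big)^{1/2}\le\exp\Big(-\frac{\alpha}{\Lambda+3}\Big).
\end{equation}

\begin{definition}
A budget $\ell$ is \emph{stabilizing} if the origin of \eqref{eq:loop} is asymptotically stable, and every trajectory with $x_0\in\Gamma_N$ and $\bphi_0=\bphi^\star(x_0)$ stays feasible and converges to it. It is \emph{globally stabilizing} if the origin is globally asymptotically stable (GAS).
\end{definition}

The region of attraction in \cite[Thm.~4]{skkm} contains these initial conditions. Our lower bounds therefore apply to any result with the conclusion of that theorem, however small the initial optimizer error it tolerates.

\subsection{An Undecidable Problem}

\begin{proposition}[\cite{bbkt}]\label{prop:bbkt}
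No algorithm decides, for a given rational square matrix $A_0$, whether the origin of $x^+=\sigma(A_0x)$ is GAS.
\end{proposition}

We need a version with bounded coefficients. A \emph{machine} is a map $y\mapsto\sigma(Wy+f)$ on a cube $[-1,1]^{n_y}$, where $W,f$ are rational, $\|W\|\le2$, and $\|Wy+f\|_\infty\le2$ on the cube. It is \emph{immortal} if it has an infinite orbit with $y^{(1)}\equiv1$.

\begin{lemma}\label{lem:machine}
From $A_0$ one can compute a machine that is immortal if and only if the origin of $x^+=\sigma(A_0x)$ is not GAS.
\end{lemma}

The proof is in Appendix~\ref{app:machine}.

\section{A Sufficient Number of Iterations}

In this section, we derive the bound against which the negative results are measured. Assumptions~\ref{as:problem}--\ref{as:step} hold throughout. We measure the optimizer error by
\[
E(x,\bphi)=\max\big\{\|\bz-\bz^\star(x)\|,\ \|\bw-\bw^\star(x)\|,\ \|\br-\br^\star(x)\|_M\big\},
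\]
where $\bz^\star=(I-M)\br^\star$ and $\bw^\star=(I+M)\br^\star$. The first lemma combines the contraction estimate of \cite{giselsson} with the monotone residual argument of \cite{heyuan}. Its point is that passing to the $M$-norm costs no power of $\kappa$.

\begin{lemma}\label{lem:contract}
Let $\mathcal F(x)\neq\emptyset$, $\ell\ge\Lambda$, and $e_0=\max\{\|\bz^0-\bz^\star\|,\|\bw^0-\bw^\star\|\}$. Then $E(x,\bphi^\ell)\le(\theta\beta)^{-1/2}\tau^\ell e_0$.
\end{lemma}

\begin{proof}
For $j\ge1$, let $e_j=\|\bz^j-\bz^\star\|$ and $\delta_j=\|\bz^{j+1}-\bz^j\|$. By \eqref{eq:dr}, $e_1\le\tau e_0$. For $j\ge1$, $\bw^j$ is the image of $\bz^j$ under the nonexpansive map $2\Pi_x-I$. Hence $\|\bw^j-\bw^\star\|\le e_j$ and $\delta_{j+1}\le\tau\delta_j$. The identity $\|\beta a+\theta b\|^2=\beta\|a\|^2+\theta\|b\|^2-\beta\theta\|a-b\|^2$ gives
\[
e_{j+1}^2+(\beta/\theta)\delta_j^2\le\tau^2e_j^2 .
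\]
Thus $e_\ell\le\tau^\ell e_0$. Multiplying by $\tau^{2(\ell-j)}$ and summing over $1\le j\le\ell$ also gives $\ell(\beta/\theta)\delta_\ell^2\le\tau^{2\ell}e_0^2$. Finally,
\[
\br^\ell-\br^\star=(I+M)^{-1}(\bw^\ell-\bw^\star)-(\bz^{\ell+1}-\bz^\ell)/\alpha,
\]
and $\|M^{1/2}(I+M)^{-1}\|\le\frac12$. Therefore $\|\br^\ell-\br^\star\|_M\le\frac12\big(1+\sqrt{\Lambda/(\theta\beta\ell)}\big)\tau^\ell e_0$.
\end{proof}

Let $\eta\in(0,1]$ satisfy $Q\succeq\eta P$, and define
\[
\eta_N=\eta/(N+1),\qquad\Psi=\psi+8E/\eta_N,\qquad\Omega=\{(x,\bphi):\br\in\mathcal F(x),\ \Psi^2\le Nd+c\}.
\]
The next lemma adapts the argument of \cite{limon} to a feasible but suboptimal input sequence.

\begin{lemma}\label{lem:descent}
If $(x,\bphi)\in\Omega$, then the next state $x^+$ is feasible and $\psi(x^+)\le(1-\eta_N/2)\psi(x)+2E(x,\bphi)$.
\end{lemma}

\begin{proof}
Let $\xi_0=x,\xi_1,\dots,\xi_N$ be the states predicted by $\br$, and note that $J(\br)\le(\psi+E)^2\le Nd+c$. Suppose that none of $\xi_1,\dots,\xi_N$ lies in $\Gamma$. Outside $\Gamma$ we have $\|\xi\|_Q^2>d$, so $x\notin\Gamma$ would give $J(\br)>Nd+c$. Hence $x\in\Gamma$, $\psi=\|x\|_P\le\sqrt c$, and $J(\br)>\eta\psi^2+c$. But $E\le\eta\sqrt c/8$ on $\Omega$, so
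\[
(\psi+E)^2-\eta\psi^2\le(1-\eta+\eta/4+\eta^2/64)\,c\le c,
\]
a contradiction.

Thus $\xi_i\in\Gamma$ for some $i\ge1$. From $x^+=\xi_1$, follow $\br$ until $\xi_i$ and use the LQR law afterwards. This sequence is feasible. It costs at most $J(\br)-\|x\|_Q^2$, since the cost of $\br$ from stage $i$ on is at least $\|\xi_i\|_P^2$. Moreover, $\psi^2\le(N+1)\|x\|_P^2$ on $\Gamma_N$, both inside and outside $\Gamma$, so $\|x\|_Q^2\ge\eta_N\psi^2$. It follows that $\psi(x^+)^2\le(\psi+E)^2-\eta_N\psi^2\le((1-\eta_N/2)\psi+2E)^2$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:problem}--\ref{as:step} hold, let $Q\succeq\eta P$ with $\eta>0$, and let
\[
\ell\ge\overline\ell:=\frac{\sqrt\kappa+3}{\alpha}\,\ln\frac{256\,(N+1)^2\,\kappa^{1/4}}{\eta^2\sqrt{\alpha(2-\alpha)}} .
\]
Then $\Omega$ is forward invariant under \eqref{eq:loop}, and $\ell$ is stabilizing.
\end{theorem}

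\begin{proof}
Let $(x_t,\bphi_t)\in\Omega$. Both $\|\bz^\star(x)\|$ and $\|\bw^\star(x)\|$ are at most $2\sqrt\Lambda\,\psi(x)$. Since $\overline\ell\ge\Lambda$, Lemmas~\ref{lem:contract}--\ref{lem:descent} and \eqref{eq:tau} give
\[
E_{t+1}\le\frac{\tau^\ell}{\sqrt{\theta\beta}}\big(E_t+2\sqrt\Lambda(\psi_t+\psi_{t+1})\big)\le\frac{\eta_N^2}{64}(3E_t+2\psi_t).
\]
Hence $\Psi_{t+1}\le(1-\eta_N/4)\psi_t+3E_t\le(1-\eta_N/4)\Psi_t$. On $\Omega$, the function $\Psi$ lies between two positive multiples of $\|(x,\bphi)\|$. The set $\Omega$ contains $(x,\bphi^\star(x))$ for all $x\in\Gamma_N$. Near the origin, \eqref{eq:loop} is linear and enters $\Omega$ in one step, which gives asymptotic stability.
\end{proof}

\section{Building Blocks for the System-Optimizer Dynamics}\label{sec:blocks}

From now on, $\alpha$ is rational, $\Lambda$ is an integer that is large in terms of $\alpha$ and $N$, and
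\[
\gamma=1+\theta\in(1,2),\qquad\eta=\alpha/8 .
\]
Let $\mathcal C_\kappa$ be the class of problems with rational data and horizon $N$ that satisfy Assumption~\ref{as:problem}, in which $\mathcal X=\R^n$, $\mathcal U$ is a compact box centered at the origin, $Q\succeq\eta P$, and $M$ has condition number $\kappa=\Lambda^2$. In this section, we show how to assemble problems in $\mathcal C_\kappa$ from parts whose behavior is known for every $\ell$.

\subsection{Cells and Modules}

A \emph{cell} is a quadratic form $\Phi(\xi,\nu)$ in a scalar state $\xi$ and one or two inputs. Its matrix is $(I-C)(I+C)^{-1}$, with $C$ of one of two types. A \emph{clipping cell} has variables $(\xi,a',a)$ and
\[
C=\frac k2\begin{bmatrix}0&0&1\\0&0&1\\1&1&0\end{bmatrix},\qquad
\Phi=p\xi^2+(a-k\xi)^2+\frac1p\big(a'+(1-p)\xi-ka\big)^2,
\]
where $k>0$ is rational and $p=1-k^2/2\in[8/\Lambda,9/\Lambda]$. A \emph{rotating cell} has variables $(\xi,a)$ and
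\[
C=\begin{bmatrix}-\omega_1&\omega_2\\ \omega_2&\omega_1\end{bmatrix},\qquad
\Phi=p\xi^2+\frac1p(a-k\xi)^2,\qquad p=\frac{1-|\omega|^2}{|1-\omega|^2},\qquad k=\frac{2\omega_2}{|1-\omega|^2},
\]
where $\omega=\omega_1+\mathrm i\omega_2$ has rational parts, $\omega_2>0$ and $|\omega|<1$. To check both formulas for $\Phi$, note that $C^3=\|C\|^2C$, so the matrix of $\Phi$ is $I+2(C^2-C)/(1-\|C\|^2)$.

In both cases $\min_\nu\Phi=p\xi^2$ and $\lambda^+(\Phi)=1/\lambda^-(\Phi)=(1+\|C\|)/(1-\|C\|)$. We only use cells with
\begin{equation}\label{eq:cell}
\lambda^+(\Phi)+4^Np<\Lambda .
\end{equation}
Clipping cells qualify, since they have $\lambda^+(\Phi)\le4/p\le\Lambda/2$.

A \emph{module} is a linear system with rational matrices, a state $x$, a control $\nu$, an external input $s$ and an output $s'$. Both $x^+$ and $s'$ are linear in $(x,\nu,s)$. The control consists of the inputs of finitely many cells. Each entry of $\nu$ is either \emph{limited} to a given symmetric rational interval, or \emph{free}. Free entries will receive a large common bound at the end. Each cell owns $N$ states $\xi^{[0]},\dots,\xi^{[N-1]}$, with $(\xi^{[i]})^+=\xi^{[i+1]}$ for $i<N-1$. With $\tilde x$ denoting the remaining states, define
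\[
\cP(x)=\|\tilde x\|^2+\sum_{\rm cells}\sum_{i=0}^{N-1}4^ip\,(\xi^{[i]})^2,\qquad
\cM(x,\nu)=\cP(x)+\sum_{\rm cells}\big(\Phi(\xi^{[0]},\nu)-p\,(\xi^{[0]})^2\big).
\]
The module has \emph{index} $\mu$, a positive rational number, if
\begin{equation}\label{eq:index}
\gamma^2\cP(x^+)+\|s'\|^2\le\cM(x,\nu)+\mu^2\|s\|^2\qquad\text{for all }x,\nu,s .
\end{equation}
A small index does not force a small output. The term $\cM-\cP$ is positive when the control departs from its unconstrained optimum, and the output can draw on it. A module is \emph{closed} if it has no external input or output and satisfies $\gamma^2\cP(x^+)\le\cM(x,\nu)$.

\begin{lemma}\label{lem:realize}
A closed module, with any positive rational bound on its free inputs, can be effectively extended to a problem in $\mathcal C_\kappa$ by adding states that do not enter any state update. The matrix $P$ is diagonal and agrees with $\cP$ on the original states. The problem and the iteration \eqref{eq:dr} split into blocks with one state entry each, and the applied input of each cell is produced by a block with objective $\Phi(\xi^{[0]},\nu)$.
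\end{lemma}

\begin{proof}
We have $1-\gamma^{-2}\ge2\eta$, $\cM\ge\cP$ and $\cM\ge\|\nu\|^2/\Lambda$. Hence the rational form
\[
\cM(x,\nu)-\cP(x^+)-\eta\cP(x)-\eta\|\nu\|^2/\Lambda
\]
is positive semidefinite. By rational diagonalization and the four-square theorem, it equals $\|Y(x,\nu)\|^2$ for a computable rational linear map $Y$. Add states with update $Y(x,\nu)$ and unit weight. (Memoryless states are used in a similar way in \cite{lofberg}.) Add two more states with update zero and weights $\Lambda$ and $1/\Lambda$. Weight the original states by $\eta\cP$, and take $R=(\eta/\Lambda)I$.

Let $P$ be given by $\cP$ together with the weights of the added states. Then $Q\succeq\eta P$, and the extended system satisfies
\[
\|x\|_Q^2+\|\nu\|_R^2+\|x^+\|_P^2=\|x\|_P^2+\sum_{\rm cells}\big(\Phi(\xi^{[0]},\nu)-p\,(\xi^{[0]})^2\big).
\]
The sum has minimum zero over $\nu$. So $P\succ0$ solves the Riccati equation, and $Q\succ0$ shows that the minimizing feedback is stabilizing.

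After $i\le N-1$ prediction steps, the entry $\xi^{[0]}$ equals the entry $\xi^{[i]}$ of the initial state. Summing the last identity over the horizon therefore writes $J$ as a direct sum of the forms
\[
\Phi(\xi^{[i]},\nu_i)+(4^i-1)\,p\,(\xi^{[i]})^2,\qquad 0\le i<N,
\]
for each cell, and of scalar forms with weights $1$, $\Lambda$ and $1/\Lambda$. By \eqref{eq:cell}, $\lambda^\pm(M)=\Lambda^{\pm1}$, so $\rho=2$. The set $\mathcal F(x)$ is a product of points and intervals, so it splits in the same way.
\end{proof}

\subsection{Responses and Interconnections}

Call a closed-loop trajectory \emph{complete} if it is defined and bounded on all of $\mathbb Z$. It starts \emph{from rest} if the states and ADMM variables of all cells, and the states of all filters introduced below, vanish at $t=0$. In that case we extend signals by zero to $t<0$. A trajectory of either kind is \emph{regular} if no free input reaches its bound in any ADMM iteration (for $\ell=\infty$, at any optimum). The \emph{response} of a module is the relation between $s$ and $s'$ on regular trajectories.

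ADMM tracks constant signals without error, so we will work with alternating ones. \emph{In all responses, every signal is recorded after multiplication by $(-1)^t$.} This replaces $D$ by $-D$ and commutes with $\sigma$. Define
\[
g_\ell=1-\frac{\beta^{\ell-1}(1+D)}{1+\beta^\ell D}=\frac{1-\beta^{\ell-1}-\theta\beta^{\ell-1}D}{1+\beta^\ell D},\qquad g_\infty=1 .
\]
The coefficients of $g_\ell(-D)$ are nonnegative and sum to one, so $\|g_\ell\|_1=1$.

\begin{lemma}\label{lem:response}
There are modules of index $O(\Lambda^{-1/2})$ whose responses, for all $1\le\ell\le\infty$, are
\[
\text{\rm(a)}\quad s'=\sigma(g_\ell D^Ns)-D^Ns,\qquad\qquad\text{\rm(b)}\quad s'=(g_\ell-1)D^Ns .
\]
A rotating cell gives a module of index $O(p/k)$, without limited inputs, whose response for finite $\ell$ is
\begin{equation}\label{eq:rot}
s'=-\frac{D^N(1+D)(k_0+k_1D)}{(1+\zeta^\ell D)(1+\bar\zeta^\ell D)}\,s .
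\end{equation}
Here $\zeta=\beta+\theta\omega$, $\hat k=-2\mathrm i\omega/(1-\omega)$, $k_0=\operatorname{Re}(\hat k\zeta^{\ell-1})/k$ and $k_1=|\zeta|^{2\ell-2}\operatorname{Re}(\hat k\bar\zeta)/k$.
\end{lemma}

\begin{proof}
Take one cell and write $\xi=\xi^{[0]}$. Let $h=1$ for a clipping cell, and let $h$ be rational with $\frac12\le h\sqrt p\le1$ for a rotating cell. Define the module by
\[
(\xi^{[N-1]})^+=(-1)^Ns/(kh),\qquad s'=h(a-k\xi).
\]
Then $4\cP(x^+)\le\cP(x)+4^Np\,s^2/(kh)^2$ and $(s')^2\le\cM-\cP$, which gives the indices. For (a), use a clipping cell and limit $a$ to $[-1,1]$. For (b), use a clipping cell with $a$ free. All other inputs are free.

On a regular trajectory, a free entry of \eqref{eq:dr} has $w=z$, while the state entry has $w_\xi=2r_\xi-z_\xi$. In a clipping cell, the first two rows of $C$ are equal. So $z_\xi-z_{a'}$ is multiplied by $\beta$ in each iteration, and it vanishes on regular trajectories. Hence $w_\xi+w_{a'}=2r_\xi$ and
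\[
z_a^{j+1}=\beta z_a^j+\theta k\,r_\xi^j,
\]
\emph{whether or not $a$ is clipped}. In a rotating cell, $(Cw)_a+\mathrm i(Cw)_\xi=\omega(w_a-\mathrm iw_\xi)$. So $Z=z_a+\mathrm iz_\xi$ satisfies
\[
Z^{j+1}=\zeta Z^j+(1-\zeta)\hat k\,r_\xi^j,\qquad\text{with }\operatorname{Re}\hat k=k .
\]
The clipping cell obeys the same recursion with $(Z,\zeta,\hat k)=(z_a,\beta,k)$.

At time $t$, the warm start gives $r_\xi^0=\xi_{t-1}$, and $r_\xi^j=\xi_t$ for $j\ge1$. Therefore
\[
Z_t-\hat k\xi_t=\zeta^\ell(Z_{t-1}-\hat k\xi_{t-1})-\hat k\zeta^{\ell-1}(\xi_t-\xi_{t-1}).
\]
Since $|\zeta|<1$, the recorded signals satisfy
\[
Z=\hat k\Big(1-\frac{\zeta^{\ell-1}(1+D)}{1+\zeta^\ell D}\Big)\xi,\qquad kh\,\xi=D^Ns .
\]
The applied input is $a=\sigma(Z)$ in (a), and $a=\operatorname{Re}Z$ otherwise. This gives the three responses. For $\ell=\infty$, minimizing $\Phi$ gives $a=\sigma(k\xi)$ in (a) and $a=k\xi$ in (b).
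\end{proof}

A \emph{filter} is a matrix $F(D)$ of rational functions with rational coefficients and no poles in $|D|\le\gamma$. We write $\|F\|_\gamma=\max_{|D|\le\gamma}\|F(D)\|$.

\begin{lemma}\label{lem:connect}
A filter is the response of an internally stable module without cells, of any rational index $\mu>\|F\|_\gamma$. Modules of indices $\mu_1$ and $\mu_2$ can be placed side by side with index $\max\{\mu_1,\mu_2\}$, placed in series with index $\mu_1\mu_2$, or given a common input and summed with index $2(\mu_1+\mu_2)$. All these operations are effective.
\end{lemma}

\begin{proof}
The discrete-time bounded real lemma \cite{gahinet} states the following. If $x^+=A_fx+B_fs$, $s'=C_fx+D_fs$ has $A_f$ Schur and $\mathcal H_\infty$ norm below $\mu$, then some $X\succ0$ satisfies $\|x^+\|_X^2+\|s'\|^2<\|x\|_X^2+\mu^2\|s\|^2$ for all $(x,s)\ne0$. Apply it to a minimal rational realization of $F(-D)$, with $A_f$ and $B_f$ multiplied by $\gamma$. By strictness, we may take $X=V^\top V$ with $V$ rational, and $V$ can be found by enumeration. The coordinates $Vx$ give \eqref{eq:index}.

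Next, multiply the external input and the input limits of a module by a rational $\varrho>0$, and divide its output by $\varrho$. All internal variables scale by $\varrho$, so the response is unchanged, while the two signal terms in \eqref{eq:index} are multiplied by $\varrho^2$. The three rules follow by adding the inequalities of the two modules. Use no scaling for the first rule, $\varrho=\mu_2$ on the upstream module for the second, and $\varrho=2$ on both modules for the third.
\end{proof}

The last block is a linear amplifier that draws on the ADMM error. It is the only place where the bound $\underline\ell$ of \eqref{eq:low} is used.

\begin{lemma}\label{lem:amp}
For every integer $1\le\ell_0\le\underline\ell$ there is a module of index $1/2$, without limited inputs, whose response for $\ell=\ell_0$ is $s'=\Delta(D)s$ with a monic polynomial $\Delta$.
\end{lemma}

The proof, a choice of $\omega$ in \eqref{eq:rot}, is in Appendix~\ref{app:amp}.

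\section{Closed-loop Stability Analysis}

Fix a machine $(W,f)$ and a budget $\ell_0\ge1$. We build a closed module from three parts. A \emph{selector} passes a signal only if $\ell=\ell_0$. A \emph{core} uses that signal to run the machine. A \emph{loader} writes an initial configuration into the core. The required size of $\Lambda$ will not depend on the machine or on $\ell_0$.

\subsection{Selector, Core and Loader}

Let $T=N+1$ and $F=D/g_{\ell_0}$. For $\ell_0=1$ we have $F=-(1+\beta D)/\theta$. For $\ell_0\ge2$, the numerator of $g_{\ell_0}$ has modulus at least $\theta-\theta\beta\gamma=\theta^3$ on $|D|\le\gamma$. So $F$ is a filter with $\|F\|_\gamma=O(1)$. Placing it before module (a) gives a module of index $O(\Lambda^{-1/2})$ with response
\[
\mathsf N(s)=\sigma(G_\ell s)-D^NFs,\qquad G_\ell=g_\ell D^NF,\qquad G_{\ell_0}=D^T .
\]
A \emph{threshold} is the module
\begin{equation}\label{eq:threshold}
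2\mathsf N(s)-\mathsf N(2s)=\chi(G_\ell s),\qquad\chi(a):=2\sigma(a)-\sigma(2a).
\end{equation}
It has index $1/2$ for large $\Lambda$. The function $\chi$ is odd. It equals $0$ on $[0,\frac12]$, $2a-1$ on $[\frac12,1]$, and $1$ on $[1,\infty)$.

\begin{lemma}\label{lem:selector}
There is a module $s\mapsto b$ of arbitrarily small index, beginning and ending with a threshold, whose response is $b\equiv0$ for every $\ell\ne\ell_0$, including $\ell=\infty$. For $\ell=\ell_0$, $b_t$ is a fixed continuous odd function of finitely many past values of $s$, and there is an integer $T_1\ge1$ such that:
\begin{enumerate}
\item[\rm(S1)] $|b_t|\le\chi(\sup_{j<t}|s_j|)\le1$, and $b_t=1$ if all the values on which it depends equal $1$;
\item[\rm(S2)] if $\sup_j|s_j|\le1$ and $|b_t|=1$, then $s_{t-T_1}=s_{t-T_1-1}=b_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $j\ne\ell_0$ be a positive integer or $\infty$, with $\beta^\infty=0$. Then
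\[
g_\ell-g_j=-\frac{(\beta^{\ell-1}-\beta^{j-1})(1+D)}{(1+\beta^\ell D)(1+\beta^jD)} .
\]
Add the filter $(1-g_j)D^N$ to module (b), and follow the sum by the polynomial filter $(1+D)/(2(g_{\ell_0}-g_j))$. The result is a module with transfer function
\[
H_j=D^N\,\frac{1+D}{2}\cdot\frac{\beta^\ell-\beta^j}{\beta^{\ell_0}-\beta^j}\cdot\frac{1+\beta^{\ell_0}D}{1+\beta^\ell D}.
\]
It vanishes for $\ell=j$ and equals $D^N(1+D)/2$ for $\ell=\ell_0$. Also $\|G_\ell H_\infty\|_1\le2\|F\|_1\beta^{\ell-\ell_0}/\theta$. Choose $\ell_1\ge\ell_0$ such that this is at most $\frac12$ for all $\ell>\ell_1$.

Place in series a threshold, $H_\infty$, a second threshold, all $H_j$ with $j\le\ell_1$ and $j\ne\ell_0$, and one or more further thresholds. Each further threshold halves the index. If $\ell>\ell_1$, the second threshold has zero output. If $\ell\le\ell_1$ and $\ell\ne\ell_0$, then $H_\ell$ has zero output.

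For $\ell=\ell_0$, the chain is a composition of delays, copies of $\chi$, and at least one average $(1+D)/2$. This gives (S1). On signals bounded by one, a stage outputs $\pm1$ only if every value it reads equals that output. Tracing back through the chain gives (S2), with $T_1$ the sum of the pure delays.
\end{proof}

The core has input $y\in\R^{n_y}$. It feeds $y^{(1)}$ to a selector, with output $b$, and returns
\begin{equation}\label{eq:core}
\mathsf K(y)=2\mathsf N\Big(\frac{Wy+(f+\one)b}{2}\Big)-2\mathsf N\Big(\frac{Wy+(f+3\cdot\one)b}{2}\Big)+\one\,(D^T-2D^NF)\,b ,
\end{equation}
where $\mathsf N$ acts on each entry. Choose the index of the selector so small that both arguments of $\mathsf N$ are produced with index $O(1)$, and the last term with index $O(\Lambda^{-1/2})$. This is possible because $\|W\|\le2$. By Lemma~\ref{lem:connect}, the core then has index $O(\Lambda^{-1/2})$ regardless of $n_y$, and hence index $1/2$.

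The terms containing $D^NF$ cancel in \eqref{eq:core}. If $b\equiv0$, the response is zero. For $\ell=\ell_0$ it is
\begin{equation}\label{eq:gate}
\mathsf K(y)=D^T\gate(b,Wy+fb),\qquad \gate(b,s):=b+2\sigma\Big(\frac{s+b}2\Big)-2\sigma\Big(\frac{s+3b}2\Big),
\end{equation}
applied entrywise in $s$. The map $\gate$ is odd in $(b,s)$ and satisfies
\begin{equation}\label{eq:gateprop}
|\gate(b,s)|\le|b|\quad\text{for all }b,s,\qquad\qquad\gate(1,s)=\sigma(s)\quad\text{for }|s|\le2 .
\end{equation}
The inequality holds because $2\sigma(\frac{s+3b}2)-2\sigma(\frac{s+b}2)$ lies between $0$ and $2b$. The identity follows from $\gate(1,s)=1+\min\{s-1,0\}-\min\{s+1,0\}$ for $|s|\le2$. In particular, for $\ell=\ell_0$, $\mathsf K(y)_t$ is a continuous function of $y_{t-1},\dots,y_{t-L}$ with values in $[-1,1]^{n_y}$, for a computable $L$.

The loader starts with a shift register without input. It emits its initial contents $\hat e_0,\dots,\hat e_{L-1}\in\R^{n_y}$ and then zeros. Each entry of this signal passes through $q$ amplifiers from Lemma~\ref{lem:amp} in series, producing a signal $e$. We take $q=0$ if $\ell_0>\underline\ell$, and choose $q$ later otherwise. The loop is closed by
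\begin{equation}\label{eq:feedback}
y=\mathsf K(y)+e .
\end{equation}
There is no algebraic loop, since every path through the core passes through the states of a cell.

The result is a closed module. Indeed, $\frac14\|\mathsf K+e\|^2\le\|\mathsf K\|^2+\|e\|^2$, so the core satisfies $\gamma^2\cP(x^+)\le\cM+\|e\|^2$. The amplifiers satisfy $\gamma^2\cP(x^+)+\|e\|^2\le\cM+4^{-q}\|\hat e\|^2$. We let position $i$ of the register, $0\le i<L$, store its content multiplied by $2^{i-q}$. The register then satisfies $\gamma^2\cP(x^+)+4^{-q}\|\hat e\|^2\le\cP(x)$. The sum of these three inequalities is the required one.

\subsection{Trajectories of the Constructed Loop}

The next two lemmas relate the loop to the machine.

\begin{lemma}\label{lem:mortal}
On a regular complete trajectory, $y\equiv0$ unless $\ell=\ell_0$ and the machine is immortal.
\end{lemma}

\begin{proof}
The register is empty on a complete trajectory, so $e\equiv0$. If $\ell\ne\ell_0$, then $b\equiv0$ and $y\equiv0$. Let $\ell=\ell_0$ and $\bar b=\sup_t|b_t|\le1$. By \eqref{eq:gate}--\eqref{eq:gateprop},
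\begin{equation}\label{eq:yb}
\|y_t\|_\infty\le|b_{t-T}| .
\end{equation}
Then (S1) gives $\bar b\le\chi(\bar b)$, so $\bar b\in\{0,1\}$. If $\bar b=0$, then $y\equiv0$.

Suppose $\bar b=1$. The equations for $(y,b)$ are time invariant, continuous and of finite memory. Passing to a pointwise limit of time shifts, we obtain a solution with $|b_0|=1$. By (S2) and \eqref{eq:yb}, $|b_t|=1$ implies $|b_{t-T_1-T}|=|b_{t-T_1-T-1}|=1$. Every large integer is a nonnegative integer combination of $T_1+T$ and $T_1+T+1$. Hence $|b_t|=1$ for all sufficiently negative $t$.

By (S2) again, $y^{(1)}$ and $b$ equal one common constant $\pm1$ for all sufficiently negative $t$. By oddness we may take it to be $1$. For these times, $y_{t+T}=\sigma(Wy_t+f)$. The machine thus has arbitrarily long orbits with first entry $1$, and by compactness an infinite one.
\end{proof}

\begin{lemma}\label{lem:load}
Let $\ell=\ell_0$ and let the machine be immortal. Then there are register contents for which the solution of \eqref{eq:feedback} from rest, with the responses above, has $y^{(1)}_t=1$ for all large $t$. The norm of these contents is bounded by a polynomial in $q$ that can be computed without knowing an immortal orbit.
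\end{lemma}

\begin{proof}
Let $(\bar y_i)_{i\ge0}$ be an orbit with first entry $1$, and put $\hat y_t=\bar y_{\lfloor t/T\rfloor}$. By (S1) and \eqref{eq:gateprop}, $\hat y_t=\mathsf K(\hat y)_t$ for $t\ge L$.

Let $t_0=q\deg\Delta$. The signal $e=\Delta^q\hat e$ vanishes for $t\ge t_0+L$. Since $\Delta$ is monic, each amplifier acts on the final window of $L$ values by the same triangular matrix $U$ with unit diagonal. Thus
\[
(e_{t_0},\dots,e_{t_0+L-1})=U^q(\hat e_0,\dots,\hat e_{L-1}).
\]
For $q=0$, read $t_0=0$ and $U=I$. Given $\bar e\in[-2,2]^{n_yL}$, load the register with $U^{-q}\bar e$, solve \eqref{eq:feedback} from rest, and form
\[
\big(\hat y_i-\mathsf K(y)_{t_0+i}\big)_{0\le i<L}\in[-2,2]^{n_yL}.
\]
This defines a continuous map of the cube into itself, which has a fixed point by Brouwer's theorem. At a fixed point, $y_{t_0+i}=\hat y_i$ for $0\le i<L$, and then for all $i\ge0$ by induction. Finally, $U^{-1}-I$ is nilpotent, so the entries of $U^{-q}$ are polynomials in $q$.
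\end{proof}

It remains to bound the free inputs without changing these trajectories.

\begin{lemma}\label{lem:bounded}
Place finitely many of the closed modules above side by side, apply Lemma~\ref{lem:realize}, and fix a bound on the register contents. One can compute a number such that, for any larger bound on the free inputs and all $1\le\ell\le\infty$, the following hold.
\begin{enumerate}
\item[\rm(B1)] Every forward trajectory is bounded.
\item[\rm(B2)] Every complete trajectory is regular. So is every trajectory from rest whose register contents obey the fixed bound.
\item[\rm(B3)] If all signals $y$ of a complete trajectory vanish for $t\le0$, then the trajectory is zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider one block of \eqref{eq:dr}, with state entry $\xi$. The input intervals contain zero, so $\|w^j\|\le\|z^j\|+2|r_\xi^j|$ after the first projection. By \eqref{eq:tau},
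\[
\|z^{j+1}\|\le\tau\|z^j\|+2|r_\xi^j| ,
\]
and each input entry of $r^j$ is at most the corresponding entry of $z^j$ in modulus. For $\ell=\infty$, comparison with zero inputs shows that the minimizer has norm at most $\Lambda|\xi|$. So each block, like each filter, forgets its initial state exponentially and has a computable linear gain from its driving signal to all its iterates. The gain depends neither on $\ell$ nor on the input bounds.

If the loops are cut at the signals $y$, the whole system is a cascade of such components, driven by $y$ and by the registers. This proves (B3), and it bounds $e$ in terms of the registers.

We now bound $y$ without assuming regularity. Whatever ADMM computes, the output of a module $\mathsf N$ is $a-D^NFs$ with $|a|\le1$, up to a decaying term due to initial conditions. The terms $D^NFs$ cancel in \eqref{eq:threshold} and \eqref{eq:core}. Hence $|b|\le3$ and $\|y-e\|_\infty\le7$, up to decaying terms. This proves (B1). The decaying terms are absent on the trajectories in (B2). There we obtain a computable bound on all iterates of all cells that is independent of $\ell$ and of the bound on the free inputs. Any larger bound is never reached.
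\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $N\ge1$ and a rational $\alpha\in(0,2)$, and let Assumption~\ref{as:step} hold. There is $\Lambda_0$ such that the following holds for $\kappa=\Lambda^2$, for every integer $\Lambda\ge\Lambda_0$ and every finite nonempty set $S$ of positive integers. From any rational square matrix $A_0$ one can compute a problem in $\mathcal C_\kappa$ with these properties.
\begin{enumerate}
\item[\rm(i)] Optimal MPC is GAS. The origin of \eqref{eq:loop} is locally exponentially stable for every $\ell\ge1$, and every $\ell\notin S$ is globally stabilizing.
\item[\rm(ii)] If $x^+=\sigma(A_0x)$ is GAS, then every $\ell\ge1$ is globally stabilizing.
\item[\rm(iii)] Otherwise, no $\ell\in S$ is globally stabilizing. Moreover, no $\ell\in S$ with $\ell\le\underline\ell$ is stabilizing: some trajectory with $x_0\in\Gamma$ and $\bphi_0=\bphi^\star(x_0)$ does not converge to the origin.
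\end{enumerate}
\end{theorem}

\begin{proof}
Take the machine of Lemma~\ref{lem:machine}, and build one core for each $\ell_0\in S$. Choose a rational $c_0>0$ such that the unconstrained minimizer $a=k\xi^{[0]}$ respects the limit on every limited input whenever $\cP\le c_0$. Loaders have no limited inputs, so adding them does not affect $c_0$.

For each $\ell_0\le\underline\ell$ in $S$, the register state of Lemma~\ref{lem:load} has $\cP$ at most $4^{L-q}$ times a computable polynomial in $q$. Choose $q$ so that this is at most $c_0$. Place the closed modules side by side and apply Lemma~\ref{lem:realize}. Take the bound on the free inputs so large that $c\ge c_0$, and that Lemma~\ref{lem:bounded} applies to the register contents of Lemma~\ref{lem:load}. All these choices are effective.

We first show local stability, for any $\ell\le\infty$. Near the origin the closed loop is linear. If it had an eigenvalue of modulus at least one, it would have a nonzero solution that is arbitrarily small for all $t\le0$. By (B1) and (B2), this solution extends to a regular complete trajectory. We may assume that $\|y_t\|_\infty\le\frac12$ for $t\le0$ in each module. Lemma~\ref{lem:selector} then gives $b_t=0$, and hence $y_t=0$, for $t\le0$. This contradicts (B3).

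Next, suppose that $\ell\notin S$ (including $\ell=\infty$), or that the machine is not immortal. By Lemma~\ref{lem:mortal}, (B2) and (B3), the only complete trajectory is zero. The closed-loop map is continuous and forward trajectories are bounded, so each of their limit points lies on a complete trajectory. Hence all trajectories converge to the origin. This proves (i) and (ii).

Finally, let the machine be immortal and $\ell=\ell_0\in S$. Fill the corresponding register as in Lemma~\ref{lem:load}, set all other states to zero, and take $\bphi_0=\bphi^\star(x_0)$. By the block structure, $\bphi_0$ vanishes on all cells. The trajectory therefore starts from rest, and it is regular by (B2). It has $|y_t^{(1)}|=1$ for all large $t$, so it does not converge to the origin. If $\ell_0\le\underline\ell$, then $\|x_0\|_P^2\le c_0\le c$, which proves (iii).
\end{proof}

\section{Consequences and Discussion}

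Throughout this section, $N$, $\alpha$ and $\kappa$ are as in Theorem~\ref{thm:main}. A \emph{certificate} is an algorithm that halts on every problem in $\mathcal C_\kappa$ and returns a stabilizing budget. Any valid computable refinement of the bound in \cite{skkm} is a certificate. So is a time-limited search for a Lyapunov function that falls back on such a bound.

\begin{corollary}\label{cor:certificate}
Every certificate returns a budget larger than $\underline\ell$ on some problem in $\mathcal C_\kappa$ for which every $\ell\ge1$ is globally stabilizing. Consequently, with $\ell_{\min}$ the smallest stabilizing budget,
\[
\inf_{\text{certificates }\hat\ell}\ \ \sup_{\text{problems in }\mathcal C_\kappa}\ \frac{\hat\ell}{\ell_{\min}}=(1+o(1))\,\frac{\sqrt\kappa\,\ln\kappa}{4\alpha}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $S=\{1,\dots,\lfloor\underline\ell\rfloor\}$. In case (iii), a certificate must return more than $\underline\ell$. If it returned at most $\underline\ell$ on every problem of case (ii), it would decide the problem in Proposition~\ref{prop:bbkt}. This proves the first claim and the lower bound on the ratio. By Theorem~\ref{thm:upper}, the constant $\lceil\overline\ell\rceil$ is a certificate, which gives the upper bound.
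\end{proof}

To leading order, then, reading the problem data does not improve the worst-case ratio attained by a bound that knows only $\kappa$, $N$, $\alpha$ and $\eta$. The construction also shows that stability need not improve with the budget.

\begin{corollary}\label{cor:pattern}
For every finite set $S$ of positive integers, some problem in $\mathcal C_\kappa$ has GAS optimal MPC and has $S$ as its set of budgets that are not globally stabilizing. If $S\subseteq[1,\underline\ell]$, then $S$ is also its set of budgets that are not stabilizing.
\end{corollary}

\begin{proof}
For nonempty $S$, take the scalar matrix $A_0=2$ in Theorem~\ref{thm:main}. For empty $S$, take any problem of case (ii).
\end{proof}

For example, $\ell=\lfloor\underline\ell\rfloor$ can be the only budget that fails. Since $S$ is arbitrary at fixed $\kappa$, no bound in terms of $\kappa$, $N$, $\alpha$ and $\eta$ transfers global stability from optimal MPC to \eqref{eq:loop}. By Theorem~\ref{thm:main}(i), none of these failures is visible to an eigenvalue test of the linear regime, of the kind used in \cite{darup}.

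These are worst-case results, and they have limits. The plants have unbounded dimension, rely on exact cancellations, and are tailored to the given $\alpha$ and to the step size of Assumption~\ref{as:step}. We make no claim for fixed dimension, retuned parameters or other splittings, and we have not optimized $\Lambda_0$. Global stability for a small budget is an asymptotic statement: it does not imply small transients or invariance of $\Gamma_N$.

\section{Conclusions}

For the ADMM-based MPC scheme of \cite{skkm} with its rate-optimal step size, we determined the worst-case conservatism of computable iteration bounds on the class $\mathcal C_\kappa$. It is $(1+o(1))\sqrt\kappa\ln\kappa/(4\alpha)$, and an explicit bound attains it. Certificates with a better guaranteed ratio must therefore restrict the class of problems or change the scheme. Natural next questions are whether the same gap occurs in fixed dimension, and whether it persists when the certificate may also choose the step size.

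\appendix

\section{Proof of Lemma~\ref{lem:machine}}\label{app:machine}

The system $x^+=\sigma(A_0x)$ is linear near the origin. If $A_0$ is not Schur, which is decidable, it is not GAS, and we return the immortal scalar machine $W=0$, $f=1$.

Otherwise, a quadratic Lyapunov function for $A_0$ gives a computable rational $\delta>0$ such that every trajectory with $\|x_0\|_1<\delta$ converges to the origin. The system then fails to be GAS exactly when some trajectory in the unit cube has $\|x_t\|_1\ge\delta$ for all $t$. Add vector states $s,\tilde s$ and a scalar state $a$ with
\[
s_{t+1}=\sigma(\one+x_t),\qquad\tilde s_{t+1}=\sigma(\one-x_t),\qquad a_{t+1}=\sigma\big(\delta^{-1}\one^\top(2\cdot\one-s_t-\tilde s_t)\big).
\]
For a scalar $|x|\le1$ we have $\sigma(1+x)+\sigma(1-x)=2-|x|$. Thus $a_{t+2}=\sigma(\|x_t\|_1/\delta)$ on the cube. The enlarged system has the form $y^+=\sigma(W'y+f')$. It has an orbit in its cube with $a\equiv1$ exactly when the original system is not GAS.

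To bound the coefficients, choose $j\ge1$ such that $2^{-j}\|W'\|\le2$ and $2^{-j}\|W'y+f'\|_\infty\le2$ on the cube. Consider
\[
y^{[0]}_{t+1}=\sigma\big(2^{-j}(W'y^{[j]}_t+f')\big),\qquad y^{[i]}_{t+1}=\sigma\big(2y^{[i-1]}_t\big),\quad1\le i\le j .
\]
Its matrix is block cyclic, so this is a machine. List the entry $a$ of $y^{[j]}$ first. Since $\sigma(2\sigma(\cdot))=\sigma(2\,\cdot)$, we have $y^{[j]}_{t+j+1}=\sigma(W'y^{[j]}_t+f')$. Subsampling an orbit with first entry $1$ therefore gives an orbit of the enlarged system with $a\equiv1$.

Conversely, let $(\bar y_i)$ be such an orbit of the enlarged system. Set $y^{[j]}_t=\bar y_{\lfloor t/(j+1)\rfloor}$, and $y^{[i]}_t=\sigma\big(2^{i-j}(W'y^{[j]}_{t-i-1}+f')\big)$ for $i<j$. From time $j+1$ on, this is an orbit of the machine with first entry $1$. \qed

\section{Proof of Lemma~\ref{lem:amp}}\label{app:amp}

Let $\phi_0=(\Lambda\ln\Lambda)^{-1/2}$, and consider
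\[
\omega=\Big(1-\frac{2}{\Lambda-\sqrt\Lambda}\Big)\exp(\mathrm i\phi),\qquad\phi\in[\phi_0,2\phi_0].
\]
Since $1-|\omega|=o(\phi_0)$, we have $1-\omega=-\mathrm i\phi(1+o(1))$. Uniformly in $\phi$, it follows that
\[
\hat k\sim k\sim\frac2\phi,\qquad p\sim\frac{4}{\Lambda\phi^2},\qquad\zeta\to1,\qquad\arg\zeta\sim\theta\phi .
\]
Thus $p=O(\ln\Lambda)$ and $\lambda^+(\Phi)=\Lambda-\sqrt\Lambda-1$, so \eqref{eq:cell} holds. The index of the module \eqref{eq:rot} is $O(p/k)=O(\sqrt{\ln\Lambda/\Lambda})$.

Next, $|\zeta|\ge\operatorname{Re}\zeta\ge1-\alpha/\Lambda-O(\phi_0^2)$, and $\ell_0\phi_0^2=O(1)$ for $\ell_0\le\underline\ell$. Hence
\[
|\zeta|^{-\ell_0}=O\big(\exp(\alpha\ell_0/\Lambda)\big).
\]
Evaluate $k_0$ and $k_1$ at $\ell=\ell_0$. If $\ell_0\le\Lambda$, take $\phi=\phi_0$. Then $k_1\sim|\zeta|^{2\ell_0-2}$, so $1/|k_1|=O(1)$. If $\ell_0>\Lambda$, then $(\ell_0-1)\arg\zeta$ varies continuously by more than $2\pi$ as $\phi$ runs through its interval. Choose $\phi$ so that $\zeta^{\ell_0-1}$ is real and positive, which gives $k_0=|\zeta|^{\ell_0-1}$. By \eqref{eq:low}, $\exp(\alpha\underline\ell/\Lambda)=\sqrt\Lambda/(2\ln\Lambda)$. In both cases, therefore,
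\[
k_*:=\max\{|k_0|,|k_1|\}\qquad\text{satisfies}\qquad1/k_*=O\big(\sqrt\Lambda/\ln\Lambda\big).
\]
By continuity, these bounds and \eqref{eq:cell} persist for a nearby $\omega$ with rational parts.

Follow the module by the filter $(1+\zeta^{\ell_0}D)(1+\bar\zeta^{\ell_0}D)$, which has rational coefficients and norm at most $9$. If $|k_0|\ge4|k_1|$, follow this by the filter $-1/(k_0+k_1D)$, whose norm is at most $2/k_*$ because $\gamma<2$. Otherwise, follow it by the constant $-1/k_1$, whose modulus is at most $4/k_*$. For $\ell=\ell_0$, the response is the monic polynomial
\[
\Delta=D^N(1+D)\qquad\text{or}\qquad\Delta=D^N(1+D)(k_0/k_1+D),
\]
respectively. By Lemma~\ref{lem:connect}, the index is
\[
O\Big(\sqrt{\frac{\ln\Lambda}{\Lambda}}\cdot\frac{\sqrt\Lambda}{\ln\Lambda}\Big)=O\big((\ln\Lambda)^{-1/2}\big),
\]
uniformly in $\ell_0$. This is at most $1/2$ for large $\Lambda$. \qed

\end{document}
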